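# Learning Cluster DAGs from Polylogarithmically Many Samples with Graded Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster DAGs are meant for causal systems that are too large to learn variable by variable. Tedesco and Markham (2026) learn one from the pattern of marginal shifts. Their method needs an environment for every level of the hierarchy, error-free shift tests, and more samples than a cluster has variables. We show that well-chosen interventions remove all three requirements.

Our method, GRADE, shifts the variables by random amounts with heavy-tailed sizes and mean square one. For every acyclic linear system on $d$ variables, it uses $O(\varepsilon^{-1}\log^3 d)$ samples in total and polynomial time. It returns ordered clusters such that each variable owes at most a fraction $\varepsilon$ of its response variance to its own and later clusters. We assume no sparsity, bounded depth, faithfulness or Gaussianity, and hidden confounding is arbitrary.

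We also determine the cost of smaller shifts. For well-conditioned Gaussian systems and designs fixed in advance, shifts of size at most $B\le\sqrt d$ require $\sqrt d/B$ samples at fixed accuracy. This many suffice, up to logarithmic factors.

## 1 Introduction

A cluster DAG groups the recorded variables into blocks and keeps only the causal relations between blocks [1]. One reason to want such a description is statistical: it ought to be learnable when the fine graph is not. Existing guarantees for high-dimensional causal discovery do not show this. They obtain sample sizes below the number of variables $d$ by assuming that the fine graph is sparse, and they then learn the fine graph [2, 3].

The closest work is that of Madaleno, Misra and Markham [4] and of Tedesco and Markham [5]. They assign each variable its *signature*, the set of environments that shift its marginal, and merge variables with equal signatures. The COARSE algorithm of [5] orders the resulting blocks by inclusion of signatures and selects edges with a pooled score.

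This route has three costs. A chain of $h$ blocks needs $h-1$ interventional environments. The consistency proof needs every shift to be detected, however weak. The score exists only when each environment has at least as many samples as a block and its parents have variables. Tedesco and Markham suggest choosing the interventions so as to refine the coarsening. We ask how much that freedom is worth.

It is worth an exponential saving. We introduce GRADE, which arranges an arbitrary acyclic linear system into causally ordered blocks from polylogarithmically many samples. Estimating the individual effects of a dense system takes order $d$ samples under any shifts, since $n$ shift vectors span only $n$ dimensions.

The method rests on two ideas. First, if the shift sizes are heavy-tailed, each variable responds visibly to a few of its ancestors, selected with probability proportional to their influence. This is precision sampling [6], carried out by the experiment. Second, these few ancestors suffice to place the variable correctly relative to nearly all the others. That is not automatic: all variables see the same shifts, so most ancestors may be detected by nobody. It holds if every variable is placed as early as the detected relations allow, because a variable's place is then decided independently of the size of its own shift.

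Our contributions are as follows.

1. Methods that use only signatures need $\Omega(d)$ environments, even for an approximate order and with adaptively chosen targets (Proposition 5).
2. GRADE needs $O(\varepsilon^{-1}\log^3d)$ samples on every acyclic linear system (Theorem 7). It is exact under an aggregate signal condition (Corollary 8).
3. For contractive systems, the guarantee transfers to direct edges, and edge strengths can be estimated at a cost independent of the block sizes (Propositions 10 and 11).
4. With shifts capped at $B$, the minimax sample size is $\sqrt d/B$ up to logarithmic factors (Theorem 12). Polynomial-time methods attain it at $B=1$ and $B=\sqrt d$.

Appendix A discusses related work and the origin of the tools we use.

## 2 Preliminaries

### 2.1 Graphs and rankings

Let $G$ be a DAG on $V=[d]$ with $d\ge2$. We write $u\prec v$ if $u$ is a strict ancestor of $v$. The *depth* of $v$ is the number of nodes on a longest directed path ending at $v$. A partition of $V$ is a *valid coarsening* if the graph it induces on its blocks is acyclic [4].

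A *ranking* is a map $\ell:V\to\mathbb N$. Its level sets form an ordered partition. Breaking ties and merging consecutive levels gives ordered partitions with any desired block sizes.

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The symbols $c$, $C$ and $\lesssim$ involve only absolute positive constants. Put $k_d:=1+\lceil\log_2d\rceil$.

### 2.2 Linear model and interventions

An environment is a soft shift intervention with a known *dose* vector $\delta\in\mathbb R^d$. A sample from it satisfies
$$X=AX+\delta+\eta ,$$
where $A_{vu}\ne0$ exactly when $u\to v$ in $G$. The noise $\eta$ has mean zero and finite variance, and is drawn afresh for each sample, independently of the doses. Its coordinates may be arbitrarily dependent, which allows hidden confounders. An unknown mean can be removed by taking half the difference of samples at $\delta$ and $-\delta$, so no observational baseline is needed.

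Let $L:=(I-A)^{-1}-I$ be the matrix of total effects. Then $L_{vu}=0$ unless $u\prec v$. The *response* is
$$Y:=X-\delta=L\delta+Z,\qquad Z:=(I-A)^{-1}\eta. \tag{1}$$
The vector $Z$ has the observational law, and we denote its covariance by $\Sigma$.

For $\kappa\ge1$, let $\mathcal M_\kappa$ be the class of systems with Gaussian noise, $\|L\|\le\kappa$ and $\|\Sigma\|\le\kappa^2$. Theorem 7 does not need this restriction.

### 2.3 Approximate coarsenings

No finite sample can orient an arbitrarily weak edge. We therefore measure how much causal influence a ranking gets wrong.

**Definition 1 (Influence).** Let $W_{vu}:=L_{vu}^2$, $W_v(S):=\sum_{u\in S}W_{vu}$, and $s_v^2:=W_v(V)+\Sigma_{vv}$.

Thus $W_v(S)$ is the variance that $Y_v$ gains when independent unit-variance noise is added to the variables in $S$. The variance of $Y_v$ when $S=V$ is $s_v^2$.

**Definition 2 (Leak).** For a ranking $\ell$,
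$$\mathrm{leak}_v(\ell):=W_v\big(\{u:\ell(u)\ge\ell(v)\}\big),\qquad \mathrm{leak}(\ell):=\frac1d\sum_v\mathrm{leak}_v(\ell).$$

Influence within a level counts as an error, so merging variables cannot reduce the leak. Breaking ties cannot increase it.

**Proposition 3 (Leak and validity).**

(i) $\mathrm{leak}(\ell)=0$ if and only if $\ell(u)<\ell(v)$ for every edge $u\to v$. In that case, every partition into consecutive levels is a valid coarsening.

(ii) For every $\ell$ there is an acyclic linear system $X'$ with the same observational law in which $\ell$ has zero leak. It satisfies $\mathbb E(X_v-X'_v)^2=\mathrm{leak}_v(\ell)$ whenever the doses are centered and uncorrelated with unit variance.

Part (i) needs no faithfulness assumption, although total effects may cancel.

### 2.4 Designs

**Definition 4 (Design).** An *$(n,B)$-design* is a random list of doses $\delta^{(1)},\dots,\delta^{(n)}$, drawn before any data are seen, such that
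$$|\delta^{(e)}_u|\le B\quad\text{for all }e,u,\qquad \frac1{nd}\,\mathbb E\sum_e\|\delta^{(e)}\|^2\le1 .$$
One sample is taken at each dose. Doses may repeat.

The second condition fixes the overall strength of the experiment. Raising $B$ only lets the experimenter distribute that strength less evenly.

## 3 Method: GRADE

GRADE first detects a sparse set of ancestral relations from marginal shifts. It then ranks the variables by their depth in the detected graph. Proofs are in Appendix B.

### 3.1 The limit of signatures

Under the assumptions of [5], the signature information from an environment with target set $I$ is the set consisting of $I$ and its descendants. No choice of targets makes this information sufficient with few environments.

**Proposition 5 (Signature barrier).** Let $G$ be a directed path with edge weights $1/2$ and uniformly random labels. Suppose a procedure chooses $m$ target sets adaptively, observes only their exact descendant sets, and returns $\ell$. Then
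$$\mathbb E\,\mathrm{leak}(\ell)\ge\frac{d-1-2m}{8d}.$$

We therefore also use the sizes of the shifts.

### 3.2 A causal order from graded doses

**Algorithm 1 (GRADE).** The inputs are a cap $B\ge1$, a confidence parameter $\alpha\in(0,1)$ and a batch size $n_0$. Set
$$\lambda:=1+2\log B,\qquad J:=\lceil\log_2(6d^2/\alpha)\rceil,\qquad t:=\sqrt{2\log(6Jd^2/\alpha)}.$$

1. For each batch $j\in[J]$ and variable $u$, draw an independent *priority* $U_{u,j}$, uniform on $(0,1)$. Define the amplitude
$$a_{u,j}:=\big(\lambda\max\{U_{u,j},B^{-2}\}\big)^{-1/2}.$$
2. In batch $j$, take $n_0$ samples with doses $\delta_u^{(e)}=a_{u,j}\xi_u^{(e)}$, where the $\xi_u^{(e)}$ are independent uniform signs.
3. Within a batch, let $\xi_u,Y_v\in\mathbb R^{n_0}$ collect the signs of $u$ and the responses of $v$. Form a graph $H$ with an edge $u\to v$, for $u\ne v$, if in some batch
$$|\langle\xi_u,Y_v\rangle|>t\,\|Y_v\|.$$
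4. Return the depth $\hat\ell(v)$ of each variable in $H$. If $H$ has a cycle, return a constant ranking.

Since $a_{u,j}\le B$ and $\mathbb Ea_{u,j}^2=1$, this is a $(Jn_0,B)$-design. Step 3 is a marginal shift test. It compares the responses of $v$ when $u$ was shifted up with those when $u$ was shifted down.

Define
$$\theta_v:=256\,\lambda t^2s_v^2/n_0 .$$
Call $u$ *heavy* for $v$ if $W_{vu}>\theta_v/B^2$, and *light* otherwise. For later use we allow offsets $\rho:V\to\{0,\dots,d\}$, and define recursively
$$\ell_\rho(v):=1+\max\Big(\{\rho(v)\}\cup\{\ell_\rho(u):u\to v\text{ in }H\}\Big). \tag{2}$$
The output of GRADE is the case $\rho=0$.

**Lemma 6 (Earliest placement generalizes).** Let $n_0\ge4t^2$, and let $\rho$ be independent of the experiment. With probability at least $1-\alpha$, every edge $u\to v$ of $H$ satisfies $u\prec v$, and for every $v$,
$$W_v\big(\{u\text{ heavy for }v:\ \ell_\rho(u)\ge\ell_\rho(v)\}\big)\le3\theta_v .$$

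The conclusion covers all heavy ancestors, including those that have no outgoing edge in $H$.

### 3.3 GRADE and its guarantees

When $B=\sqrt d$, the light ancestors of $v$ carry total influence at most $\theta_v$. This gives our main result.

**Theorem 7 (Polylogarithmic sample size).** Let $\varepsilon,\alpha\in(0,1)$. Run GRADE with $B=\sqrt d$ and $n_0=\lceil1024\,\lambda t^2/\varepsilon\rceil$. It uses
$$n=O\big(\varepsilon^{-1}\log d\,\log^2(d/\alpha)\big)$$
samples and $O(nd^2)$ arithmetic operations. For every acyclic linear system with finite noise variance, with probability at least $1-\alpha$,
$$\mathrm{leak}_v(\hat\ell)\le\varepsilon s_v^2\quad\text{and}\quad\hat\ell(v)\le\mathrm{depth}(v)\qquad\text{for all }v\in V .$$

The algorithm uses no parameter of the system.

If environments are expensive but samples are cheap, large doses can be avoided. Divide each dose by $\sqrt d$, average $d$ replicate responses, and multiply the average by $\sqrt d$. The result satisfies (1) with the same noise covariance. So the marginal means of $O(\varepsilon^{-1}\log^3d)$ environments with doses in $[-1,1]$ suffice, whereas signatures need $\Omega(d)$ environments.

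**Corollary 8 (Exact recovery).** Suppose every $v$ of depth $k\ge2$ satisfies
$$\sum_{u:\ \mathrm{depth}(u)=k-1}A_{vu}^2>\varepsilon s_v^2 .$$
Then, with probability at least $1-\alpha$, $\hat\ell$ equals the true depth function. Its level sets form a valid coarsening, and breaking ties gives a topological order of $G$.

This condition puts no lower bound on any single edge.

**Example 9.** Take $h\ge2$ layers of width $w=d/h$, where $w$ is a power of two. Join consecutive layers by a Hadamard matrix divided by $2\sqrt w$, and use independent unit-variance noise. Then $\|A\|=1/2$ and $s_v^2\le5$, so Corollary 8 applies with $\varepsilon=1/21$. GRADE recovers all layers from $O(\log^3d)$ samples, for every $h$. To return these layers and their edges, COARSE needs $h$ environments including the baseline, with at least $2w$ samples in each. That is at least $2d$ samples.

### 3.4 Edges between the blocks

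The leak concerns total effects. For contractive systems it also controls direct edges.

**Proposition 10 (Direct edges point forward).** If $\|A\|\le1$, then every ranking satisfies
$$\frac1d\sum_{u,v:\ \ell(u)\ge\ell(v)}A_{vu}^2\le32\,k_d^2\ \mathrm{leak}(\ell).$$

Now cut the ranking into blocks $\pi_1,\dots,\pi_q$. The strength of the cluster edge $\pi_k\to\pi_j$ is $w_{jk}:=\|A_{\pi_j,\pi_k}\|_F/\sqrt d$. It is zero exactly when that edge is absent. A short sequential experiment estimates these strengths.

**Proposition 11 (Edge strengths).** Let the system be in $\mathcal M_\kappa$ with $\|A\|\le1$, and fix any partition into $q$ blocks. From $qn_1$ samples at adaptively chosen doses, each with $\mathbb E\|\delta\|^2\le16d$, one can compute $\hat w_{jk}$ such that for every $k$,
$$\mathbb E\sum_{j\ne k}(\hat w_{jk}-w_{jk})^2\le\frac{256\kappa^2}{n_1}+\frac{4q}d .$$

For such systems, at any fixed number of blocks and fixed accuracy, the whole weighted cluster DAG therefore costs polylogarithmically many samples.

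## 4 The price of small doses

Theorem 7 gives a few variables very large doses. We now show that this is necessary for designs fixed in advance, and we determine the exchange rate between dose and sample size.

Let $n^\star(d,B,\varepsilon,\kappa)$ be the least $n$ for which some $(n,B)$-design and estimator achieve $\mathrm{leak}(\hat\ell)\le\varepsilon$ with probability at least $2/3$ on every system in $\mathcal M_\kappa$. The estimator may use the full joint data and unlimited computation.

**Theorem 12 (Dose–sample law).** There are absolute constants $c,C,d_0,\varepsilon_0>0$ such that, for $d\ge d_0$, $1\le B\le\sqrt d$, $\kappa\ge1$ and $0<\varepsilon\le\varepsilon_0$,
$$\frac c\varepsilon\cdot\frac{\sqrt d}B\ \le\ n^\star(d,B,\varepsilon,\kappa)\ \le\ \Big(\frac{\kappa\log d}\varepsilon\Big)^{C}\cdot\frac{\sqrt d}B .$$

On $\mathcal M_\kappa$ we have $s_v^2\le2\kappa^2$. For fixed $\kappa$, GRADE is therefore optimal at $B=\sqrt d$ up to a factor $O(\log^3d)$, including its dependence on $\varepsilon$.

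For smaller $B$, light edges can carry most of the influence. The upper bound accounts for them through random panels of about $d/B^2$ variables, and searches over the positions of the panel variables. At unit doses this search can be replaced by convex optimization.

**Theorem 13 (Unit doses in polynomial time).** Take $2n$ samples with independent uniform $\pm1$ doses, where $n\ge\sqrt d$. There is a polynomial-time estimator that, for every system in $\mathcal M_\kappa$, with probability at least $0.95$ achieves
$$\mathrm{leak}(\hat\ell)\le C\kappa^2\log^6(2dn)\Big(\frac1{\sqrt n}+\frac{\sqrt d}n\Big).$$

## 5 Discussion

The causal hierarchy of a dense linear system can be exponentially cheaper to learn than its individual effects. With graded doses, polylogarithmically many samples suffice regardless of depth, density and confounding. With capped doses fixed in advance, the product of sample size and cap must be about $\sqrt d$.

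The results have four limitations. First, the doses must be known and many variables are shifted at once. The setting of [4, 5], with given environments and unknown targets, is not covered. Second, the mechanisms must be linear over the range of the doses. Third, validity is approximate unless a signal condition such as that of Corollary 8 holds. Fourth, the constants are not optimized, and we report no experiments.

Two questions remain open. For intermediate $B$, our optimal estimator uses exhaustive search, and we do not know a polynomial-time replacement. Also, the lower bound concerns designs fixed in advance and uses correlated noise. We do not know whether sequential designs can reach polylogarithmic sample size with unit doses on all DAGs.

## Appendix A. Extended related work

**Designs with few environments.** Separating systems of logarithmically many hard interventions identify causal orientations, or ancestral relations under confounding, given an independence oracle [7, 8]. Other methods use few environments by comparing covariance matrices [9, 10]. Few environments need not mean few samples. To our knowledge, no earlier result orders an arbitrary dense linear system from $o(d)$ samples in total.

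**Orders from marginal information.** Chevalley et al. [11] derive an order from marginal shifts under single-variable interventions. Mazaheri et al. [12] work with the sets of variables that hard interventions change, starting with one intervention per variable. Gnecco et al. [13] obtain an order from heavy tails that occur naturally in the noise. Here the heavy tails are part of the design.

**Tools.** Scaling by an inverse power of a uniform variable comes from priority sampling and precision sampling [14, 6]. Martingale arguments for sampling against adaptive choices appear in [15]. Streaming algorithms for vertex ordering [16] may sketch matrix entries separately, whereas an intervention applies the same dose vector to every row of $L$. Lemma 6 addresses the resulting dependence.

Estimating one squared norm from $\sqrt d$ samples is known in regression [17, 18]. Lemma 16 gives a version that is uniform over all rankings. Enumerating labels on a random subset follows [19], and Proposition 11 uses stochastic approximation [20].

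## Appendix B. Additional theory and proofs

### B.1 Rankings and signatures

**Lemma 14 (Dyadic decomposition).** For every ranking, the set $\{(v,u):\ell(v)\le\ell(u)\}$ is a disjoint union of at most $k_d$ families of rectangles $S_i\times T_i$. Within each family, the sets $S_i$ are disjoint and so are the sets $T_i$.

*Proof.* Label the levels in increasing order by binary strings of length $\lceil\log_2d\rceil$. One family consists of the pairs with equal labels. For each digit, another consists of the pairs whose labels first differ at that digit, with one rectangle for each common prefix. ∎

*Proof of Proposition 3.* The matrices supported on $\{(v,u):\ell(u)<\ell(v)\}$ are nilpotent and closed under sums and products. Part (i) follows from $L=\sum_{k\ge1}A^k$ and $A=\sum_{k\ge1}(-1)^{k-1}L^k$.

For (ii), obtain $L'$ from $L$ by setting to zero the entries with $\ell(u)\ge\ell(v)$. Put $A':=I-(I+L')^{-1}$ and $\eta':=(I-A')Z$. Then $X'=\delta+L'\delta+Z$, so $X-X'=(L-L')\delta$. ∎

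*Proof of Proposition 5.* After each nonempty query, also reveal its first target along the path. The procedure's knowledge is then an ordered partition of $V$ into intervals of the path, with the order inside each interval uniformly random. Indeed, a query splits the first interval that it meets into the part before its first target, that target, and the part after it. The refined partition determines the answer and is determined by it.

After $m$ queries there are at most $2m+1$ intervals. So at least $d-1-2m$ pairs of consecutive positions lie within an interval. Swapping such a pair preserves the conditional law. The corresponding edge $u\to v$ therefore has $\ell(u)\ge\ell(v)$ with probability at least $1/2$, and it has $W_{vu}=1/4$. ∎

### B.2 Guarantees for GRADE

*Proof of Lemma 6.* Condition on $\rho$. A variable with $s_v=0$ has zero response and zero incoming influence, so we consider only $v$ with $s_v>0$.

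*Step 1: no false edges.* In a given batch, write $Y_v=b\,\xi_u+Y_v^{-u}$, where $b=L_{vu}a_{u,j}$. The vector $Y_v^{-u}$ is independent of $\xi_u$. By Hoeffding's inequality, outside an event of probability $2Jd^2e^{-t^2/2}=\alpha/3$,
$$|\langle\xi_u,Y_v^{-u}\rangle|\le t\|Y_v^{-u}\|\qquad\text{for all }u,v\text{ and all batches}. \tag{3}$$
Under (3), $H$ has no edge $u\to v$ with $L_{vu}=0$.

*Step 2: detection.* Under (3), and because $t\le\sqrt{n_0}/2$,
$$|\langle\xi_u,Y_v\rangle|\ge|b|n_0-t\big(\|Y_v\|+|b|\sqrt{n_0}\big)\ge\tfrac12|b|n_0-t\|Y_v\| .$$
So the edge is drawn whenever $|b|n_0>4t\|Y_v\|$.

Call a batch *quiet* for $v$ if $\|Y_v\|^2\le16n_0s_v^2$. Since $\mathbb E\|Y_v\|^2=n_0s_v^2$, each batch fails to be quiet with probability at most $1/16$, independently of the others. Hence every $v$ has at least $J/2$ quiet batches, except with probability at most $d\,2^J16^{-J/2}\le\alpha/3$.

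Say that $u$ *hits* $v$ in batch $j$ if $u$ is heavy for $v$ and $U_{u,j}<W_{vu}/\theta_v$. In that case
$$b^2>\theta_v/\lambda=256t^2s_v^2/n_0 .$$
Under (3), a hit in a quiet batch therefore produces the edge $u\to v$.

*Step 3: ranks are predictable.* Let $H'$ consist of the edges $u\to v$ of $H$ with $u\prec v$, and define $\ell'$ by (2) with $H'$ in place of $H$. Then $\ell'$ takes values in $[2d]$, and $\ell'=\ell_\rho$ under (3).

Condition on all signs and noise vectors. Reveal the priorities one variable at a time, in a topological order of $G$. By (1), the response $Y_w$ depends on amplitudes only through those of the strict ancestors of $w$. The same holds for the edges of $H'$ into $w$. Consequently, $\ell'(u)$ is determined before any priority of $u$ is revealed.

*Step 4: influential predictable sets are hit.* Fix $v$, a level $k\in[2d]$, and a set $\mathcal J$ of at least $J/2$ batches. Let
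$$Q:=\{u\text{ heavy for }v:\ \ell'(u)\ge k\},$$
and consider
$$\Phi:=\prod_{u\in Q}e^{|\mathcal J|W_{vu}/\theta_v}\ \mathbf 1[u\text{ hits }v\text{ in no batch of }\mathcal J].$$
By Step 3, membership of $u$ in $Q$ is known before its priorities are revealed. With $x=W_{vu}/\theta_v$, its factor has conditional mean $\big(e^x(1-x)_+\big)^{|\mathcal J|}\le1$. Thus $\mathbb E\Phi\le1$.

By Markov's inequality, the probability that $W_v(Q)>3\theta_v$ while no member of $Q$ hits $v$ in $\mathcal J$ is at most $e^{-3J/2}\le4^{-J}$. A union bound over $v$, $k$ and $\mathcal J$ gives $2d^2\,2^{-J}\le\alpha/3$.

*Step 5: conclusion.* Outside the three exceptional events, take $k=\ell_\rho(v)$ and let $\mathcal J$ be the quiet batches for $v$. If some $u\in Q$ hit $v$ in $\mathcal J$, then $H$ would contain $u\to v$. This would give $\ell_\rho(v)>\ell_\rho(u)\ge k$, a contradiction. Hence $W_v(Q)\le3\theta_v$. ∎

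*Proof of Theorem 7.* With $B=\sqrt d$, the light variables contribute at most $d\cdot\theta_v/d$. Lemma 6 gives $\mathrm{leak}_v(\hat\ell)\le4\theta_v\le\varepsilon s_v^2$. True depth increases strictly along each edge of $H$, so $\hat\ell\le\mathrm{depth}$. The running time is dominated by the $Jd^2$ inner products of length $n_0$. ∎

*Proof of Corollary 8.* Work on the event of Theorem 7 and use induction on the depth $k$. The case $k=1$ follows from $\hat\ell\le\mathrm{depth}$.

Let $v$ have depth $k\ge2$, and suppose $\hat\ell(v)\le k-1$. By induction, all variables $u$ of depth $k-1$ count towards $\mathrm{leak}_v(\hat\ell)$. Any directed path from such a $u$ to $v$ is a single edge, so $L_{vu}=A_{vu}$. The hypothesis then gives $\mathrm{leak}_v(\hat\ell)>\varepsilon s_v^2$, a contradiction. ∎

### B.3 Edges between the blocks

Write $M:=I-A$ and $R:=M^{-1}=I+L$. Throughout this subsection $\|A\|\le1$.

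*Proof of Proposition 10.* We first show that
$$\|R_{SS}\,y\|\ge\|y\|/2\qquad\text{for all }S\subseteq V,\ y\in\mathbb R^S. \tag{4}$$
Extend $y$ by zero and put $x=Ry$, so that $x=Ax+y$. Then $(Ax)_{S^c}=x_{S^c}$. Since $\|Ax\|\le\|x\|$, it follows that $\|(Ax)_S\|\le\|x_S\|$. Therefore $\|y\|=\|x_S-(Ax)_S\|\le2\|x_S\|$, which is (4).

Suppose first that $\ell$ has no ties. For a matrix $F$, let $F^\uparrow$ keep the entries $(v,u)$ with $\ell(v)<\ell(u)$, and let $F^\downarrow:=F-F^\uparrow$. Fix $u$ and put $S=\{v:\ell(v)<\ell(u)\}$. The identity $(RM)_{S,u}=0$ reads
$$R_{SS}A_{S,u}=L_{S,S^c}M_{S^c,u}=(L^\uparrow M^\downarrow)_{S,u}.$$
Applying (4) and summing over $u$ gives $\|A^\uparrow\|_F\le2\|L^\uparrow\|_F\|M^\downarrow\|$.

Restricting a matrix to one family from Lemma 14 does not increase its operator norm. Applying that lemma to the reversed order gives $\|M^\downarrow\|\le k_d\|M\|\le2k_d$. Hence $\|A^\uparrow\|_F^2\le16k_d^2\|L^\uparrow\|_F^2$.

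For a general ranking, break the ties in two opposite ways and add the two bounds. ∎

*Proof of Proposition 11.* Fix $k$. Let $x$ have independent uniform signs on $\pi_k$ and zeros elsewhere. The dose that gives $X$ the mean $x$ is $\delta^\star=Mx$. It satisfies $\|\delta^\star\|^2\le4d$, and $\delta^\star_{\pi_j}=-A_{\pi_j,\pi_k}x_{\pi_k}$ for $j\ne k$.

Start at $\delta_0=0$. Take a sample $X_i$ at dose $\delta_i$ and set
$$\delta_{i+1}=\delta_i-\omega_i(X_i-x),\qquad\omega_i=\frac4{i+32\kappa^2}.$$
For any $y$ and $z=Ry$, we have $\|y\|^2=\|z-Az\|^2\le2\langle z,z-Az\rangle=2\langle Ry,y\rangle$. Also $\|R\|\le2\kappa$. Thus $E_i:=\mathbb E\|\delta_i-\delta^\star\|^2$ satisfies
$$E_{i+1}\le(1-\omega_i+4\kappa^2\omega_i^2)E_i+\omega_i^2\kappa^2d\le(1-\omega_i/2)E_i+\omega_i^2\kappa^2d .$$
Induction gives $E_i\le128\kappa^2d/(i+32\kappa^2)$. In particular, $\mathbb E\|\delta_i\|^2\le16d$.

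Put $\hat w_{jk}:=\|(\delta_{n_1})_{\pi_j}\|/\sqrt d$. For $F=A_{\pi_j,\pi_k}\ne0$,
$$\mathbb E\big(\|Fx_{\pi_k}\|-\|F\|_F\big)^2\le\frac{\operatorname{Var}\|Fx_{\pi_k}\|^2}{\|F\|_F^2}\le\frac{2\|F^\top F\|_F^2}{\|F\|_F^2}\le2 .$$
The left side vanishes if $F=0$. The total squared error is therefore at most $2E_{n_1}/d+4q/d$ in expectation. ∎

### B.4 Panel experiments

In this subsection and the next, the system lies in $\mathcal M_\kappa$.

A *panel experiment* with density $p\in[1/d,1]$ puts each variable in a set $P$ independently with probability $p$. It then takes $2n$ samples with doses $b\,\xi_u^{(e)}$ on $P$ and zero elsewhere, where $b=p^{-1/2}$ and the signs are independent. This is a $(2n,b)$-design.

Given $P$, we have $Y=K\xi+Z$ with $K:=bL_{\cdot,P}$. Let $\hat K^{(1)}$ and $\hat K^{(2)}$ be the averages of $Y\xi^\top$ over the two halves of the sample. Define
$$\hat W:=\hat K^{(1)}\circ\hat K^{(2)},\qquad W^P:=K\circ K,$$
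both extended by zero outside the columns $P$. Then $\mathbb E[\hat W\mid P]=W^P$ and $\mathbb EW^P=W$.

Put $\sigma_v^2:=\|K_{v,\cdot}\|^2+\kappa^2$. Given $P$, the response $Y_v$ is sub-Gaussian with parameter $\sigma_v$. Moreover $\mathbb E\sigma_v^2\le2\kappa^2$.

**Lemma 15 (One set).** For fixed $v$ and $S$,
$$\operatorname{Var}\big(\hat W_v(S)\mid P\big)\le4\sigma_v^4\Big(\frac1n+\frac{|P|}{n^2}\Big).$$

*Proof.* Let $y=K_{v,\cdot}^\top$. The covariance of $Y_v\xi$ is
$$(\mathbb EY_v^2)I+yy^\top-2\operatorname{diag}(y\circ y)\preceq2\sigma_v^2I .$$
So $\hat W_v(S)$ is the inner product of two independent vectors with a common mean $\mu$ and a common covariance $\Gamma$, where $\|\mu\|\le\sigma_v$ and $\Gamma\preceq(2\sigma_v^2/n)I$. Its variance is $2\mu^\top\Gamma\mu+\operatorname{tr}\Gamma^2$. ∎

For any matrix $F$, let $\mathrm{leak}(\ell;F)$ denote the leak computed with $F$ in place of $W$.

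**Lemma 16 (All rankings).** Let $n\ge\sqrt{pd}$, $\Lambda:=\log(2dn)$ and $\zeta:=n^{-1/2}+\sqrt{pd}/n$. With probability at least $0.95$,
$$\sup_\ell\big|\mathrm{leak}(\ell;\hat W)-\mathrm{leak}(\ell;W^P)\big|\le C\kappa^2\Lambda^4\zeta .$$
If $p=1$, then on the same event $\|\hat W-W\|\le C\kappa^2\Lambda^3\zeta$.

*Proof.* We use the following inequality [21, Theorem I]. For independent centered $d_1\times d_2$ matrices $T_e$, with $\Lambda_0=\log(d_1+d_2)$,
$$\mathbb E\Big\|\sum_eT_e\Big\|\lesssim\sqrt{\Lambda_0}\,\max\Big\{\Big\|\sum_e\mathbb ET_eT_e^\top\Big\|,\Big\|\sum_e\mathbb ET_e^\top T_e\Big\|\Big\}^{1/2}+\Lambda_0\Big(\mathbb E\max_e\|T_e\|^2\Big)^{1/2}. \tag{5}$$

With probability at least $0.99$, $|P|\le100pd$. Condition on such a $P$, which we may assume is nonempty. Let $D=\operatorname{diag}(\sigma_v)$. Then
$$\|K\|\le b\kappa,\qquad\|\operatorname{Cov}Y\|\le2b^2\kappa^2,\qquad\|\sigma\|^2\le b^2\kappa^2|P|+\kappa^2d\lesssim\kappa^2d .$$

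*Step 1: a fixed multiplier.* For a fixed $d\times|P|$ matrix $F$, let $r(F)=\max_v\|F_{v,\cdot}\|/\sigma_v$ and $c(F)=\max_u\|F_{\cdot,u}\|$. We claim that, for either half-sample average $\hat K$,
$$\mathbb E\big\|D^{-1}\big(F\circ(\hat K-K)\big)\big\|\lesssim\frac\Lambda{\sqrt n}\big(b\kappa\,r(F)+c(F)\big)+\frac{\Lambda^{3/2}}n\|F\| . \tag{6}$$
The matrix on the left is the centered average of $n$ independent copies of $T=\operatorname{diag}(\tilde Y)F\operatorname{diag}(\xi)$, where $\tilde Y=D^{-1}Y$. We bound the three quantities in (5).

First, $\|T\|\le\|\tilde Y\|_\infty\|F\|$, so $\mathbb E\max_e\|T_e\|^2\lesssim\Lambda\|F\|^2$.

Second, $\mathbb ETT^\top=\operatorname{Cov}(Y)\circ(D^{-1}FF^\top D^{-1})$. Schur's inequality states that $\|S\circ S'\|\le\|S\|\max_vS'_{vv}$ for positive semidefinite matrices. It gives $\|\mathbb ETT^\top\|\le2b^2\kappa^2r(F)^2$.

Third, put $\psi=(\|\tilde Y\|_\infty^2-4\Lambda)_+$. The sub-Gaussian tail gives $\mathbb E\psi\le4de^{-2\Lambda}\le1/d$. We have
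$$T^\top T\preceq4\Lambda\operatorname{diag}(\xi)F^\top F\operatorname{diag}(\xi)+\psi\|F\|^2I .$$
The first term has a diagonal expectation, and $\|F\|^2\le d\,c(F)^2$. Hence $\|\mathbb ET^\top T\|\le(4\Lambda+1)c(F)^2$.

Centering decreases both second-moment matrices and changes the first bound by at most a constant factor. Thus (5) gives (6).

*Step 2: the first half-sample.* Apply (6) with $F_{vu}=\sigma_v$. Using $b\sqrt{pd}=\sqrt d$ and $n\ge\sqrt{pd}$, we obtain $\mathbb E\|\hat K^{(1)}-K\|\lesssim\kappa\Lambda^{3/2}\sqrt d$.

Also, $\xi_uY_v-K_{vu}=\xi_u(Y_v-K_{vu}\xi_u)$ is centered and sub-Gaussian with parameter $\sigma_v$. So with probability at least $0.99$, all entries satisfy $|\hat K^{(1)}_{vu}-K_{vu}|\lesssim\sigma_v\sqrt{\Lambda/n}$.

Since $b\le\sqrt d$, it follows that with probability at least $0.98$,
$$\|\hat K^{(1)}\|\lesssim\kappa\Lambda^{3/2}\sqrt d,\qquad b\kappa\,r(\hat K^{(1)})+c(\hat K^{(1)})\lesssim b\kappa\big(1+\sqrt{\Lambda pd/n}\big).$$

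*Step 3: the operator norm.* Write
$$E:=\hat W-W^P=\hat K^{(1)}\circ(\hat K^{(2)}-K)+K\circ(\hat K^{(1)}-K).$$
Apply (6) to the first term, conditionally on the first half-sample. Apply it to the second term with $r(K)\le1$ and $c(K)\le\|K\|\le b\kappa$. By Markov's inequality, with overall probability at least $0.95$,
$$\|D^{-1}E\|\lesssim b\kappa\Lambda^3\zeta .$$
If $p=1$, then $b=1$ and $\sigma_v\le\sqrt2\kappa$. This proves the second assertion.

*Step 4: rankings.* For one family of rectangles from Lemma 14, Cauchy–Schwarz gives
$$\Big|\sum_i\mathbf 1_{S_i}^\top E\,\mathbf 1_{T_i}\Big|\le\|D^{-1}E\|\sum_i\|D\mathbf 1_{S_i}\|\sqrt{|T_i\cap P|}\le\|D^{-1}E\|\,\|\sigma\|\sqrt{|P|}\lesssim\kappa^2\Lambda^3\zeta\,d .$$
Sum over the $k_d$ families and divide by $d$. ∎

*Proof of Theorem 13.* Take $p=1$. By Lemma 16, with probability at least $0.95$ we have $\|\hat W-W\|\le\beta:=C\kappa^2\Lambda^3\zeta$.

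Minimize $\|W^+-\hat W\|$ over entrywise nonnegative matrices $W^+$ with zero diagonal, to additive accuracy $\beta$. This is a semidefinite program, and $W$ is feasible. Hence $\|W^+-W\|\le3\beta$. By Lemma 14, the leaks under $W^+$ and $W$ differ by at most $3k_d\beta$ for every ranking.

Give the arc $u\to v$ the weight $W^+_{vu}$. The backward arcs of a true topological order form a feedback arc set of weight at most $3k_d\beta d$. The algorithm of [22] finds, in polynomial time, a feedback arc set of a nonnegatively weighted $d$-node digraph within a factor $O(\log d\log\log d)$ of the minimum weight.

Delete that set and sort the remaining graph topologically. The resulting order has leak $O(\beta k_d^3)$ under $W^+$, and therefore also under $W$. ∎

### B.5 The upper bound of Theorem 12

We obtain leak at most $8\varepsilon$; rescaling $\varepsilon$ then gives the claim. The design has three independent parts, all fixed in advance.

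*Part 1: graded batches.* Run Steps 1–3 of Algorithm 1 with cap $B$ and $\alpha=0.01$. Choose $n_0=O(\lambda t^2\kappa^4/\varepsilon^2)$ so that $n_0\ge4t^2$ and $\theta_v\le\varepsilon^2/(100\kappa^2)$ for all $v$. This yields the graph $H$. If $H$ has a cycle, return any ranking. Let $W_v^{\rm light}(S)$ be the influence on $v$ of its light variables in $S$.

*Part 2: candidate rankings.* Run $J'$ independent panel experiments with $p=B^{-2}$ and $n=\lceil C\kappa^4\varepsilon^{-2}\sqrt d/B\rceil$.

Fix $v$, a set $S$ and one panel. With probability at least $0.98$, both $\sigma_v^2\le200\kappa^2$ and $|P|\le100pd$. Lemma 15 and Chebyshev's inequality then give $|\hat W_v(S)-W^P_v(S)|\le\varepsilon$, with overall probability at least $0.97$.

The contribution of the light variables to $W_v^P(S)$ has mean $W_v^{\rm light}(S)$. Its variance is at most
$$\sum_{u\text{ light}}W_{vu}^2/p\le\theta_v\kappa^2\le\varepsilon^2/100 .$$
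The heavy variables contribute a nonnegative amount. So with probability at least $0.96$,
$$\hat W_v(S)\ge W_v^{\rm light}(S)-2\varepsilon,\qquad\text{and}\qquad\hat W_v(S)\le\varepsilon\ \text{ if }W_v(S)=0. \tag{7}$$

Let $\tilde W_v(S)$ be the median over the panels. Fix a topological order $\tau:V\to[d]$ of $G$. For a suitable odd $J'=O(\log d)$, with probability at least $0.99$ the medians satisfy (7) for all $v$ and all sets $S=\{u:\tau(u)>k\}$, $0\le k\le d$.

Let $P_*$ be the union of the panels. The value $\tilde W_v(S)$ depends on $S$ only through $S\cap P_*$. For each map $g:P_*\to[d]$, define the offsets
$$\rho_g(v):=\min\big\{k\in\{0,\dots,d\}:\ \tilde W_v(\{u\in P_*:g(u)>k\})\le\varepsilon\big\}.$$
The minimum exists because $k=d$ qualifies. The candidates are the rankings $\ell_{\rho_g}$ from (2). With probability at least $0.99$, $|P_*|\le100J'd/B^2$. The number of candidates is then at most $\exp\big(O(d\log^2d/B^2)\big)$.

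*One candidate is good.* Take $g=\tau|_{P_*}$ and $\rho=\rho_g$. By (7),
$$\rho(v)\le\tau(v)-1,\qquad W_v^{\rm light}(\{u:\tau(u)>\rho(v)\})\le3\varepsilon .$$
These offsets are independent of Part 1, so the conclusion of Lemma 6 holds for them with probability at least $0.99$. On that event the edges of $H$ increase $\tau$, and induction in (2) gives $\ell_\rho\le\tau$.

If $\ell_\rho(u)\ge\ell_\rho(v)$, it follows that $\tau(u)\ge\ell_\rho(u)>\rho(v)$. So the light part of $\mathrm{leak}_v(\ell_\rho)$ is at most $3\varepsilon$. The heavy part is at most $3\theta_v\le\varepsilon$. Thus $\mathrm{leak}(\ell_\rho)\le4\varepsilon$.

*Part 3: selection.* Run one more panel experiment, with density
$$p'=\min\{1,\ C\kappa^4\varepsilon^{-2}\log^2d/B^2\}.$$
Its dose is at most $B$. For a fixed ranking,
$$\mathrm{leak}(\ell;W^P)=\frac1{p'd}\sum_{u\in P}\ \sum_{v:\,\ell(v)\le\ell(u)}W_{vu},$$
and each inner sum lies in $[0,\kappa^2]$. If $p'=1$, this equals $\mathrm{leak}(\ell)$. Otherwise, Bernstein's inequality bounds the probability of a deviation larger than $\varepsilon$ by $2\exp(-cp'd\varepsilon^2/\kappa^4)$. For large enough $C$, a union bound shows that with probability at least $0.99$ no candidate has such a deviation.

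Choose the sample size so that the error in Lemma 16 is at most $\varepsilon$. Return the candidate minimizing $\mathrm{leak}(\ell;\hat W)$. Every candidate's leak is estimated to within $2\varepsilon$, so the output has leak at most $8\varepsilon$.

The total failure probability is at most $0.09$. Since $\sqrt d/B\ge1$, each part uses at most $(\kappa\log d/\varepsilon)^C\sqrt d/B$ samples. ∎

### B.6 The lower bound of Theorem 12

It suffices to treat $\kappa=1$. Put $\varepsilon_0=1/18000$ and $\gamma=2000\varepsilon\le1/9$. Below, $o(1)$ refers to $d\to\infty$, uniformly in all other parameters.

*The random system.* Give the variables independent uniform labels $z_u\in\{1,2,3\}$, with classes $V_1,V_2,V_3$. Let $g$ be an independent standard Gaussian $d\times d$ matrix, and set
$$L_{vu}=\sqrt{\gamma/d}\;g_{vu}\,\mathbf 1[z_v=z_u+1],\qquad Z\sim\mathcal N(0,I).$$
This is the acyclic linear system with $A=L-L^2$ and $\eta=(I-A)Z$. The two nonzero blocks of $L$ have disjoint rows and disjoint columns. Hence $\|L\|\le\sqrt{\gamma/d}\,\|g\|\le3\sqrt\gamma\le1$ with probability $1-o(1)$, and the system then lies in $\mathcal M_1$.

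*The data carry little information.* Let $\Delta_u\in\mathbb R^n$ list the doses of $u$, and condition on $\Delta$. Given $z$, the rows $Y_v\in\mathbb R^n$ are independent centered Gaussians. Their covariance is $I$ on $V_1$, and $S_k$ on $V_{k+1}$ for $k=1,2$, where
$$S_k=I+\frac\gamma d\sum_{u\in V_k}\Delta_u\Delta_u^\top .$$
Let $\bar S$ be the common mean of $S_1$ and $S_2$. Compare the law of $Y$ with the product law that has covariance $I$ on $V_1$ and $\bar S$ elsewhere. This reference law depends on $z$ only through $V_1$. For fixed $\Delta$ we therefore have
$$I(z;Y\mid V_1)\le d\sum_{k=1}^2\mathbb E\,\mathrm{KL}\big(\mathcal N(0,S_k)\,\|\,\mathcal N(0,\bar S)\big)=d\big(\log\det\bar S-\mathbb E\log\det S_1\big).$$

To bound the right side, replace the indicators $\mathbf 1[u\in V_1]$ in $S_1$ by their mean $1/3$, one at a time. Let $S'\succeq I$ be the current matrix without the term of $u$, and put
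$$x=\frac\gamma d\,\Delta_u^\top S'^{-1}\Delta_u\le\frac\gamma d\|\Delta_u\|^2 .$$
Conditionally on $S'$, the replacement increases the expected log-determinant by
$$\log(1+x/3)-\tfrac13\log(1+x)\le x^2/6 .$$
Now use $\|\Delta_u\|^2\le nB^2$ and $\mathbb E\sum_u\|\Delta_u\|^2\le nd$. Averaging over the design gives
$$I(z;Y\mid V_1,\Delta)\le\frac{\gamma^2}{6d}\,\mathbb E\sum_u\|\Delta_u\|^4\le\frac{\gamma^2n^2B^2}6 . \tag{8}$$

*A good ranking reveals the labels.* With probability $1-o(1)$, two further events hold. First, each class has size $d/3+o(d)$. Second, every rectangle with both sides at least $d/30$ has average $g_{vu}^2$ at least $1/2$. The latter follows from $\mathbb P(\chi_k^2\le k/2)\le e^{-k/16}$ and a union bound over $4^d$ rectangles.

Suppose an estimator meets the requirement defining $n^\star$. Given its output and $V_1$, sort the remaining $m=d-|V_1|$ variables by $\hat\ell$. Guess label $2$ on the first $\lfloor m/2\rfloor$ of them, a set $S$. Guess label $3$ on the rest, a set $T$.

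Every pair in $(V_3\cap S)\times(V_2\cap T)$ counts towards the leak. If both sides had size at least $d/30$, the leak would be at least $\gamma/1800>\varepsilon$. The two sizes differ by $\big||V_2|-|S|\big|=o(d)$. So whenever the estimator succeeds and the two events hold, the guess makes at most $d/15+o(d)\le m/8$ errors.

Let $\mathcal A$ be the event that $m\ge0.6d$ and the guess makes at most $m/8$ errors. For large $d$ we have $\mathbb P(\mathcal A)\ge2/3-o(1)\ge0.6$.

If instead $z$ and $Y$ were independent given $(V_1,\Delta)$, Hoeffding's inequality would bound the probability of $\mathcal A$ by $\exp(-2(3/8)^2\cdot0.6d)\le e^{-d/6}$. The data-processing inequality, which also covers randomized estimators, gives
$$I(z;Y\mid V_1,\Delta)\ge0.6\cdot\frac d6-\log2\ge\frac d{12}$$
for large $d$. Together with (8), this yields $\gamma^2n^2B^2\ge d/2$. Hence $n\ge c\sqrt d/(B\varepsilon)$. ∎
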